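# Exact Coincidence of the Bayes Estimator and the MDL Estimator for Finite-Alphabet Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*— For an exponential family, the projected Bayes estimator with Jeffreys prior and the Minimum Description Length (MDL) estimator with the uniform prior on the expectation parameter are known to agree up to order $1/N$. For Bernoulli sources they are equal at every sample size $N$. We determine all finite-alphabet families for which this happens. a) The two estimators are equal if and only if the family is a multinomial forest: a collection of multinomial experiments, each either performed a fixed number of times or triggered by one outcome of an earlier experiment. These are also the only families for which this MDL estimator, which is Firth's estimator, is a rational function of the data. b) For a wide class of priors, the corresponding equality holds if and only if the likelihood and the prior split into conjugate factors. c) When equality fails, the difference appears at an order $N^{-k}$ with $k$ bounded in terms of the dimension alone.**

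***Index Terms*—Bayes estimator, conjugate prior, exponential family, information geometry, Jeffreys prior, log-linear model, Minimum Description Length principle.**

## I. Introduction

Takeuchi [1] compared two estimators for an exponential family with canonical parameter $\theta$ and expectation parameter $\eta$. The projected Bayes estimator is the posterior mean of $\eta$. The MDL estimator is the posterior mode with respect to the Fisher volume element. He proved that the former with Jeffreys prior and the latter with the prior $d\eta$ differ by $O(N^{-3/2}\sqrt{\ln N})$. His two examples behave differently. For normal distributions the difference is of order $1/N^2$, whereas for Bernoulli sources both estimators are exactly the add-one-half rule. We ask which families behave like the Bernoulli family.

The closest later work that we know is that of Okudo and Yano [2]. They extend the matching of posterior means and modes to general models, up to $o_p(1/N)$, and note examples in which it is exact. Exact matching for conjugate priors follows from the formula of Diaconis and Ylvisaker [3]. Priors that are conjugate factor by factor were studied by Consonni and Veronese [4]. For Bayesian networks, Jeffreys prior and the Dirichlet formulas for both estimators appear in [5], [6], and exactness for the naive Bayes model can be read off from them. These works give sufficient conditions. Our contribution is the converse.

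We show that, on a finite alphabet, the exact families are precisely the multinomial forests of Section V. No lattice condition is imposed on the sufficient statistic. Conjugacy does not explain this class, since Jeffreys prior on a forest is usually not conjugate.

The MDL estimator in question is also Firth's bias-reduced estimator [7], and we show that forests are the only families for which it is rational. For the maximum-likelihood estimator, rationality is characterized by Horn uniformization [8], and multinomial staged trees provide many examples [9]. An explicit list of the log-linear models with that property is described in [9] as an open problem from dimension three on. For Firth's estimator we obtain the list in every dimension.

The proof views the data that give one MDL estimate as a line in the space of pairs (sufficient statistic, sample size). The Bayes estimator is meromorphic on that space, which severely restricts how these lines can meet. The use of families of lines and their focal sets is borrowed from the theory of conservation laws [10]. A transcendence theorem of Ax [11] then forces the focal sets to be flat.

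The last step needs an algebraic fact, Proposition 1, about the "generalized Einstein condition" of Di Scala and Sombra [12]. Rigidity under this condition is also the subject of [13], whose text we were unable to consult. We claim no priority for Proposition 1, and prove it in the Appendix in the generality that we need.

## II. Preliminaries

Let $\mathcal X\subset\mathbb R^n$ be a finite set that affinely spans $\mathbb R^n$, and let $\nu(x)>0$ on $\mathcal X$. Put
$$P(\theta)=\sum_x\nu(x)e^{\theta\cdot x},\quad \psi=\ln P,\quad \eta=\nabla\psi,\quad g=\nabla^2\psi,\quad I=\det g .$$
The family $S$ consists of the distributions $p(x|\theta)=\nu(x)e^{\theta\cdot x-\psi(\theta)}$, $\theta\in\mathbb R^n$. The range $H$ of $\eta$ is the interior of the convex hull of $\mathcal X$. We identify families that differ by an invertible affine map of $x$. Jeffreys prior is $w_J=\sqrt I$. By the Cauchy–Binet formula,
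$$I=\frac{M}{P^{n+1}},\qquad M=\sum_{B}\delta_B^2\prod_{x\in B}\nu(x)e^{\theta\cdot x},\tag{1}$$
where $B$ runs over the affine bases in $\mathcal X$ and $\delta_B$ is the determinant of the vectors $(x,1)$, $x\in B$.

An *exponential sum* is a finite sum $\sum c_xe^{\theta\cdot x}$ with real exponents $x$ and complex coefficients. It is *positive* if its coefficients are. The sums with exponents in a finitely generated group $\Gamma\subset\mathbb R^n$ form a Laurent polynomial ring, which has unique factorization and whose units are the monomials. We always factor in such a ring, with $\Gamma$ large enough.

An irreducible $f$ cannot divide all of its partial derivatives. Indeed, Newton polytopes add under multiplication, so the quotients would be constants and $f$ would be a monomial.

*Definition 1:* A prior density $w(\theta)$, possibly improper, is *elementary* if it is a finite product $\prod R_k^{a_k}$ of real powers of positive exponential sums.

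Conjugate priors and all powers of $I$ are elementary. We write $\varphi=\ln w$ and $h=\nabla\varphi$. Note that $h$ is bounded.

Let $s$ be the sum of $N$ observations. The projected Bayes estimate with prior $w$ is the posterior mean $\tilde\eta$ of $\eta$ [1, Proposition 1]. We compare it with the MDL estimate with prior $ww_J$. This is a maximizer $\theta^*$ of $s\cdot\theta-N\psi+\varphi$ [1, Section V], so that
$$s=N\eta(\theta^*)-h(\theta^*).\tag{2}$$
A star denotes the value at $\theta^*$. For $w=w_J$ we have $ww_J\,d\theta=d\eta$, which is the pair of the Introduction.

Both estimates exist when $s/N$ lies in a compact subset of $H$ and $N$ is large. For $w=I^\alpha$ with $\alpha>0$ they exist for all data: the barycenter of every $B$ in (1) lies in $H$, so $I$ decays exponentially in $|\theta|$.

We say that $(S,w)$ is *exact* if $\tilde\eta=\eta^*$ for every $N\ge1$ and every sample for which both are defined.

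## III. Exactness for General Priors

Fix $\theta^*$, let $N$ be real, and define $s$ by (2). The posterior density is proportional to $e^{-ND}\rho$, where
$$D(\theta)=\psi(\theta)-\psi^*-\eta^*\cdot(\theta-\theta^*),\qquad \rho(\theta)=w(\theta)e^{-h^*\cdot\theta}.$$
Laplace's method gives an asymptotic expansion, locally uniform in $\theta^*$:
$$\tilde\eta-\eta^*\sim\sum_{k\ge2}\frac{c_k(\theta^*)}{N^k},\qquad c_2=\frac12\sum_{i,j}g_{ij}\frac{\partial^2h}{\partial\eta_i\partial\eta_j}.\tag{3}$$
The components of $c_k$ are polynomials in $1/I$ and the derivatives of $\psi$ and $\varphi$, with rational coefficients depending only on $n$ and $k$. The absence of a $1/N$ term and the value of $c_2$ follow from integration by parts, which gives $N(\tilde\eta-\eta^*)=E[h]-h^*$ under the posterior.

*Definition 2:* The pair $(S,w)$ *splits* if, near some point, there are analytic coordinates $\xi=(\xi_1,\dots,\xi_m)$ with $\xi_a\in\mathbb R^{d_a}$, and analytic functions $\psi_a(\xi_a)$ with positive definite Hessians, such that $\theta$, $\psi$, and $\varphi$ are affine functions of $(\xi_1,\psi_1,\dots,\xi_m,\psi_m)$.

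Thus the likelihood and $w$ are both products of factors $\exp(\sigma_a\cdot\xi_a-\kappa_a\psi_a)$. The case $m=1$ is that of a conjugate prior.

*Theorem 1:* For each $n$ there is an integer $K=K(n)\ge2$ such that the following are equivalent for every $S$ of dimension $n$ and every elementary prior $w$.

i) $(S,w)$ is exact.

ii) $\tilde\eta-\eta^*=o(N^{-K})$, uniformly over the samples whose mean lies in some nonempty open subset of $H$.

iii) There is a vector $F$ of meromorphic functions on $\mathbb C^{n+1}$ such that $F(N\eta(\theta)-h(\theta),N)=\eta(\theta)$ on a nonempty open set of real $(\theta,N)$.

iv) $(S,w)$ splits.

## IV. Proof of Theorem 1

*Lemma 1:* If all $c_k(\theta^*)$ vanish, then $\tilde\eta=\eta^*$ for every real $N$ for which the posterior determined by (2) is proper.

*Proof:* Put $A(z)=\int_{D\le z^2}(\eta-\eta^*)\rho\,d\theta$ for $z\ge0$. For a unit vector $\omega$, write $D(\theta^*+t\omega)=t^2q(t,\omega)$, with $q$ analytic and positive. By strict convexity, $t\mapsto t\sqrt q$ maps $\mathbb R$ onto itself with positive derivative. Its inverse is analytic in $(z,\omega)$. Polar coordinates therefore show that $A$ extends to a real analytic function on $\mathbb R$. Now
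$$\int(\eta-\eta^*)\rho\, e^{-ND}d\theta=\int_0^\infty e^{-Nz^2}A'(z)\,dz .$$
By assumption the left side decays faster than every power of $N$. By Watson's lemma, the Taylor series of $A'$ at zero vanishes. Hence $A'\equiv0$. Q.E.D.

The next lemma is known for integer exponents [14], and the method is the same here.

*Lemma 2:* $Z(s,N)=\int e^{s\cdot\theta}P^{-N}w\,d\theta$ extends meromorphically to $\mathbb C^{n+1}$.

*Proof:* Divide $\mathbb R^n$ into finitely many simplicial cones, on each of which $P$ and every $R_k$ have a dominant exponent. The integral over one cone has the form
$$Y(L,f)=\int_{[0,\infty)^n}e^{-L\cdot t}f(N;e^{-\gamma_1\cdot t},\dots,e^{-\gamma_l\cdot t})\,dt .$$
Here the $L_i$ are nonconstant affine functions of $(s,N)$, the vectors $\gamma_j$ are nonnegative, and $f$ is smooth on $[0,1]^l$ and entire in $N$. The integral converges when all $\operatorname{Re}L_i>0$. Integration by parts gives
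$$L_iY(L,f)=Y_0-\sum_j\gamma_{ji}Y(L+\gamma_j,\partial_jf),$$
where $Y_0$ is an integral of the same type in dimension $n-1$. Every nonzero term of the sum raises $L_i$ by at least a fixed amount and lowers no component of $L$. Iteration and induction on $n$ give the continuation. Q.E.D.

We use the Ritt–Raudenbush basis theorem [15]: in a ring of differential polynomials over $\mathbb Q$ in finitely many unknown functions of $n$ variables, every ascending chain of radical differential ideals terminates. Apply it to the numerators of $c_2,c_3,\dots$, with unknowns $\psi$ and $\varphi$. We obtain $K(n)$ such that $c_2\equiv\dots\equiv c_K\equiv0$ implies $c_k\equiv0$ for all $k$.

Clearly i) implies ii). Assume ii), and suppose that $c_k$ is the first coefficient that is not identically zero. Then $k\le K$. By analyticity, $c_k(\theta)\ne0$ for some $\eta(\theta)$ in the given open set. Samples with $s/N\to\eta(\theta)$ now contradict ii), by (3). Hence all $c_k$ vanish, and Lemma 1 gives i). Together with Lemma 2 it also gives iii), with
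$$F(s,N)=\sum_x\nu(x)\,x\,Z(s+x,N+1)/Z(s,N).$$

We next prove that iii) implies iv). Choose a connected open set $U$ on which the distinct roots $\lambda_1,\dots,\lambda_m$ of $\det(\lambda g-\nabla^2\varphi)=0$ are analytic and have constant multiplicities $d_a$. The roots are real, and $\mathbb R^n$ is the $g$-orthogonal sum of the spaces $E_a=\ker(\lambda_ag-\nabla^2\varphi)$. Define maps into $\mathbb R^{n+1}$ by
$$r=(\theta,-\psi),\qquad\bar\eta=(\eta,1),\qquad y_a=(\lambda_a\eta-h,\lambda_a).$$
They satisfy
$$\bar\eta\cdot dr=0,\qquad d\bar\eta(u)\cdot dr(v)=g(u,v),\qquad y_a\cdot dr=-d\varphi,\tag{4}$$
$$dy_a(v)=d\lambda_a(v)\,\bar\eta+\big((\lambda_ag-\nabla^2\varphi)v,\,0\big).\tag{5}$$
In the next two lemmas we assume iii) and omit the index $a$.

*Lemma 3:* $d\lambda$ vanishes on $E$. Consequently $\ker dy=E$.

*Proof:* For $d\ge2$ the argument is classical. Differentiate $(\lambda g-\nabla^2\varphi)(u,u')=0$, for vector fields $u,u'$ in $E$, along $v\in E$. This gives
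$$d\lambda(v)g(u,u')=(\nabla^3\varphi-\lambda\nabla^3\psi)(v,u,u').$$
By symmetry, $d\lambda(v)g(u,u)=d\lambda(u)g(v,u)$. Take $u\ne0$ orthogonal to $v$.

Let $d=1$, and suppose that $d\lambda(v)\ne0$ for some $v\in E$. By (5), $y$ locally parameterizes a real analytic hypersurface. Write $F_i=A_i/B_i$, where $A_i$ and $B_i$ are entire and their common zeros have codimension at least two. By analytic continuation, $A_i=\eta_iB_i$ at $(N\eta-h,N)$ for all real $(\theta,N)$.

If $B_i$ vanished on the hypersurface, so would $A_i$, and both would vanish on its complexification. This is impossible. Hence $F$ is holomorphic at some point $y(\theta)$ of the hypersurface. Differentiate $F(N\eta-h,N)=\eta$ along $v\in E(\theta)$, with $N$ fixed at $\lambda(\theta)$. We obtain $0=gv$, a contradiction. Q.E.D.

*Lemma 4:* The $(d+1)$-dimensional space $W=(\operatorname{im}dy)^\perp$ is constant on $U$, and $dr(E)=W\cap\bar\eta^\perp$.

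*Proof:* Fix $\theta_0$, and let $\mathcal L$ be a small connected piece of the level set of $y$ through it. By the rank theorem, $\mathcal L$ is a $d$-dimensional manifold tangent to $E$, and $W$ is constant along it. By (4) and (5), $dr(E)\subset W$, so $r(\mathcal L)\subset r(\theta_0)+W$.

Since $\psi$ is strictly convex, $r(\mathcal L)$ contains no segment and does not lie in a tangent hyperplane of the graph. It therefore affinely spans $r(\theta_0)+W$, and $W\not\subset\bar\eta^\perp$. This proves the second assertion.

For the first we use Ax's theorem [11, Theorem 3]: if $f_1,\dots,f_k$ are holomorphic germs and no nontrivial rational linear combination of them is constant, then the field generated over $\mathbb C$ by the $f_i$ and $e^{f_i}$ has transcendence degree at least $k$ plus the rank of the Jacobian of $(f_i)$.

Let $z_1,\dots,z_l$ be a $\mathbb Z$-basis of the group generated by the exponents of $P$ and the $R_k$. Define the injective linear map
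$$\iota(\theta,t)=(z_1\cdot\theta,\dots,z_l\cdot\theta,t).$$
Let $W'$ be the smallest subspace defined over $\mathbb Q$ that contains $\iota W$, and put $k=\dim W'$. On $\mathcal L$, the components of $\iota r$ span a $\mathbb Q$-space of dimension $k$ modulo constants. Their Jacobian has rank $d$, and their transcendence degree is at most $d+1$. By Ax's theorem, their exponentials have transcendence degree at least $k-1$.

The Zariski closure $V$ of $\exp(\iota r(\mathcal L))$ is therefore an irreducible subvariety of codimension at most one in the torus coset $\exp(\iota r(\theta_0)+W'_{\mathbb C})$. Put $W''=\iota^{-1}W'\supset W$. The points of $r(\theta_0)+W''_{\mathbb C}$ that $\exp\circ\,\iota$ maps into $V$ form an analytic set of dimension at least $\dim W''-1$ at $r(\theta_0)$. Near that point they satisfy
$$e^tP(\theta)=1,\qquad \lambda(\theta_0)\big(\eta(\theta)-\eta(\theta_0)\big)=h(\theta)-h(\theta_0),$$
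because these equations are rational in the exponentials and hold on $r(\mathcal L)$.

The Jacobian of these equations in $(\theta,t)$ has rank $n-d+1$ at $r(\theta_0)$, so their complex solution set has dimension at most $d$ there. Hence $\dim W''\le d+1$ and $W=W''$. There are only countably many possible $W'$. Since $W$ varies continuously on the connected set $U$, it is constant. Q.E.D.

Let $\chi_a(\theta)$ be the class of the functional $\bar\eta|_{W_a}$ in the projective space of dimension $d_a$. By (4) and Lemma 4, $d\chi_a(u)=0$ if and only if $u$ is $g$-orthogonal to $E_a$. Thus $(\chi_1,\dots,\chi_m)$ is a local coordinate system whose $a$th block of coordinate fields spans $E_a$.

Let $u$ and $v$ be coordinate fields from different blocks $a$ and $b$. The vector $\partial_u\partial_vr$ lies in $W_a\cap W_b$, and its product with $\bar\eta$ is $-g(u,v)=0$. Hence it lies in $dr(E_a)\cap dr(E_b)=\{0\}$. Since $\partial_vy_b=0$, we also have
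$$\partial_v\partial_u\varphi=-\partial_v(y_b\cdot\partial_ur)=0 .$$
On a product neighborhood of $\theta_0$, therefore,
$$r=r(\theta_0)+\sum_ar_a(\chi_a),\qquad \varphi=\varphi(\theta_0)-\sum_ay_a(\theta_0)\cdot r_a(\chi_a),$$
where $r_a$ takes values in $W_a$ and vanishes at the base point.

Choose $e_a\in W_a$ with $\bar\eta(\theta_0)\cdot e_a=1$, and write $r_a=dr_{\theta_0}(\xi_a)-\psi_ae_a$ with $\xi_a\in E_a(\theta_0)$. Then $\xi_a$ can replace $\chi_a$ as a coordinate. The function $\psi_a=-\bar\eta(\theta_0)\cdot r_a$ is the divergence $D$, centered at $\theta_0$, restricted to a submanifold through $\theta_0$. Its Hessian there is positive definite. This proves iv).

Finally, assume iv). Write
$$r=r_0+\sum_a(A_a\xi_a-\psi_ae_a),\qquad \tau_a=\nabla\psi_a,\qquad \ell_a(x)=(x,1)\cdot e_a,\qquad J=\det\frac{\partial\theta}{\partial\xi},$$
with constant matrices $A_a$ and vectors $e_a$. Differentiating $\bar\eta\cdot\partial r/\partial\xi=0$ gives
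$$\Big(\frac{\partial\theta}{\partial\xi}\Big)^{T}g\,\frac{\partial\theta}{\partial\xi}=\bigoplus_a\ell_a(\eta)\nabla^2\psi_a .\tag{6}$$
In particular $\ell_a(\eta)>0$. Up to signs, the components of $J\bar\eta$ are the maximal minors of $\partial r/\partial\xi$, whose blocks are $A_a-e_a\tau_a^T$. Hence $J\bar\eta$ is *multi-affine*, that is, a polynomial of degree at most one in each block $\tau_a$.

Take $\theta^*$ in the coordinate neighborhood. Since $\theta^*$ is stationary, the posterior density of $\xi$ is proportional to
$$|J|\prod_a\exp\big(\kappa_a(\tau_a^*\cdot\xi_a-\psi_a)\big),\qquad \kappa_a=N\ell_a(\eta^*)+O(1).$$
The function $J(\eta-\eta^*)$ is a linear combination of nonempty products of components of the $\tau_a-\tau_a^*$, with at most one from each block. Integrate over a product of small balls centered at $\xi^*$. Each such component integrates to a boundary term, which is exponentially small relative to the peak. The posterior mass outside the product of balls is exponentially small as well.

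Thus all $c_k$ vanish on an open set, and so everywhere. Lemma 1 gives i). Q.E.D.

## V. Jeffreys Prior

*Definition 3:* Consider a finite sequence of experiments $v$. Experiment $v$ has outcomes $0,\dots,d_v$ with $d_v\ge1$, free positive probabilities $\pi_{vi}$, and a fixed integer multiplicity $k_v\ge1$. Either $v$ is a *root* and is performed $k_v$ times, or it is *attached* to one outcome of one earlier experiment and is performed $k_v$ times for each occurrence of that outcome. Several experiments may be attached to the same outcome. All trials are independent. Let $x_{vi}$ count the occurrences of outcome $i$ of $v$. The family of distributions of $x=(x_{vi})_{i\ge1}$ is a *multinomial forest*.

Let $n_{vi}$ be the sum of $d_u$ over all experiments $u$ attached, directly or indirectly, to the outcome $(v,i)$. Let $s_{vi}$ be the total count of that outcome in the sample.

*Theorem 2:* Let $w=w_J$, or more generally $w=I^\alpha$ with $\alpha>0$. The following are equivalent.

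i) $(S,w)$ is exact.

ii) Condition ii) of Theorem 1 holds.

iii) The MDL estimate is rational: there are polynomials $A_i$ and $B\ne0$ with $B(s,N)\eta_i^*=A_i(s,N)$ for all samples.

iv) $S$ is a multinomial forest.

In this case both estimators select the distribution with
$$\hat\pi_{vi}=\frac{s_{vi}+\alpha(1+n_{vi})}{\sum_{j=0}^{d_v}\big(s_{vj}+\alpha(1+n_{vj})\big)}.\tag{7}$$

The proof uses the following proposition, which is proved in the Appendix.

*Proposition 1:* Let $P$ be a positive exponential sum whose exponents affinely span $\mathbb R^n$, and define $M$ by (1). Suppose that $M$ divides a power of $P$. Then, after an invertible affine change of the exponents,
$$P=C\prod_kQ_k^{m_k},\qquad Q_k=1+\sum_{i\in\mathcal B_k}c_ie^{\theta_i},$$
where the sets $\mathcal B_k$ partition $\{1,\dots,n\}$, the $c_i$ are positive, and the $m_k$ are positive integers.

## VI. Proof of Theorem 2

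Let $S$ be a forest. The number $\ell_v(x)$ of trials of $v$ is, recursively, an affine function of the earlier counts. Put $\xi_{vi}=\ln(\pi_{vi}/\pi_{v0})$ and $\psi_v=-\ln\pi_{v0}$. The likelihood is proportional to $\exp\sum_v(\xi_v\cdot x_v-\ell_v(x)\psi_v)$. Hence $\xi\mapsto\theta$ is a triangular bijection of $\mathbb R^n$ with $J=1$.

The mean of $x_{vi}$ is the product of the factors $k_u\pi_{uj}$ along the path from a root to $(v,i)$. By (6),
$$I=\prod_v\Big(\ell_v(\eta)^{d_v}\prod_{i=0}^{d_v}\pi_{vi}\Big)\ \propto\ \prod_{v,i}\pi_{vi}^{1+n_{vi}}.$$
So the MDL objective is maximized at (7). Since $d\theta=d\pi/\prod\pi_{vi}$, the $\pi_v$ are independent Dirichlet vectors under the posterior, with means (7). Each component of $\eta$ contains at most one factor from each $\pi_v$. This proves i) and iii).

Conditions i) and ii) are equivalent by Theorem 1. Under iii), the expression $B\eta_i-A_i$ evaluated at $(N\eta-h,N)$ is a polynomial in $N$ with analytic coefficients. If it were nonzero, samples with $s/N\to\eta(\theta)$ would show that its leading coefficient vanishes at every $\theta$. So it is zero. The map $(\theta,N)\mapsto(N\eta-h,N)$ is locally invertible for large $N$, and condition iii) of Theorem 1 follows.

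It remains to show that if $(S,I^\alpha)$ splits, then $S$ is a forest. We keep the notation of (6) and put $I_a=\det\nabla^2\psi_a$.

*Step 1: The Jacobian can be made constant.* The polynomials $J$ and $J_a=J\ell_a(\eta)$ are multi-affine in the local coordinates $\tau$. By (6),
$$I=R\prod_aI_a(\xi_a),\qquad R=J^{-n-2}\prod_aJ_a^{d_a}.\tag{8}$$
Since $\ln I$ is a sum of functions of single blocks, $R$ is a product of rational functions of single blocks. An irreducible polynomial involving two or more blocks thus has order zero in $R$. Its order in a multi-affine polynomial is at most one, and $\sum d_a=n<n+2$. So it cannot divide $J$, and then it cannot divide any $J_a$. Therefore $J$ and all $J_a$ are products of affine functions of single blocks.

Write $J=\pm\prod_a(\tau_a,1)\cdot v_a$, with all factors positive near the base point. In the space $\mathbb R^{d_a+1}$ containing the graph $(\xi_a,-\psi_a)$, choose new linear coordinates whose last basis vector is $v_a$. This vector is transversal to the graph and points to the same side as the old last basis vector. The graph is thus locally of the form $(\xi_a',-\psi_a')$, with $\nabla^2\psi_a'$ positive definite. Moreover, $\det(\partial\xi_a'/\partial\xi_a)$ is a constant multiple of $(\tau_a,1)\cdot v_a$.

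We have obtained a splitting with constant $J$, and we use it from now on. Applying the preceding argument to it, we see that each $\ell_a(\eta)$ is a product of affine functions of single blocks $\tau_c$.

*Step 2: The blocks form a forest.* Translate $\xi$ and subtract affine functions from the $\psi_a$ so that $\xi_a$, $\psi_a$, and $\tau_a$ vanish at the base point. Take $\nu$ to be the distribution at that point. Change $x$ affinely so that $\eta=0$ and $\partial\theta/\partial\xi$ is the identity there. With $x$ divided into blocks, we then have
$$p(x|\theta)=\nu(x)\exp\sum_a\big(\xi_a\cdot x_a-\ell_a(x)\psi_a(\xi_a)\big),\qquad \ell_a(x)=\beta_a+\sum_cb_{ac}\cdot x_c .\tag{9}$$
It follows that $\eta_a=\ell_a(\eta)\tau_a$, and that $J$ is the $m\times m$ determinant $\det(\delta_{ca}-\tau_c\cdot b_{ac})$.

Draw an arrow $c\to a$ when $b_{ac}\ne0$. Suppose there is a directed cycle, possibly a loop, and take a shortest one. There are no other arrows among its vertices. Setting $\tau_c=0$ off the cycle gives $J=1-\prod\tau_c\cdot b_{ac}$, the product being over its arrows. This is not constant. So there is no cycle, and we may order the blocks so that $\ell_a$ depends only on $x_1,\dots,x_{a-1}$.

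If $\ell_a$ is not constant, call the last block $c$ on which it depends the *parent* of $a$. Then
$$\ell_a(\eta)=\ell_c(\eta)\,b_{ac}\cdot\tau_c+\ell'(\eta),$$
where $\ell_c(\eta)$ and $\ell'(\eta)$ depend only on $\tau_1,\dots,\tau_{c-1}$. The product form from Step 1 forces $\ell'(\eta)/\ell_c(\eta)$ to be constant. Hence
$$\ell_a(\eta)=\ell_c(\eta)\,\mu_a(\tau_c)\tag{10}$$
for a nonconstant affine function $\mu_a$.

Let $n_a$ be the total dimension of $a$ and its descendants. Substitute (10) into (8) and fix all blocks except $c$. Since $\ln I$ is affine in $(\xi_c,\psi_c)$, we obtain
$$I_c\prod_{a\text{ child of }c}\mu_a(\tau_c)^{n_a}=\exp(\text{an affine function of }\xi_c\text{ and }\psi_c).\tag{11}$$

*Step 3: Each block is a conditional distribution.* We claim that, for small $\xi_a$,
$$E_\nu\big[e^{\xi_a\cdot x_a}\mid x_1,\dots,x_{a-1}\big]=e^{\ell_a(x)\psi_a(\xi_a)}.\tag{12}$$
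For $a=m$, sum (9) over $x$, once with the given $\xi_m$ and once with $\xi_m=0$, and subtract. The result is a linear relation among the functions $e^{\theta'\cdot x'}$, where $x'=(x_1,\dots,x_{m-1})$ and $\theta'$ ranges over an open set. These functions are linearly independent, and the vanishing of the coefficients is (12). Setting $\xi_m=0$ gives (9) for the marginal distribution of $x'$, so the claim follows by induction.

*Step 4: Each block consists of multinomial experiments.* The function $\ell_c$ has positive mean, so it takes a positive value $l$ on $\mathcal X$. By (12), $P_c=e^{l\psi_c}$ is a positive exponential sum. Its exponents affinely span $\mathbb R^{d_c}$, since $\nabla^2\psi_c$ is positive definite. Define $M_c$ from $P_c$ as in (1). By (11), the exponential sum
$$L=M_c\prod_{a\text{ child of }c}\big(P_c\,\mu_a(\tau_c)\big)^{n_a}$$
is a monomial times a real power of $P_c$. Hence $P_c\nabla L/L$ is a vector of exponential sums. An irreducible sum does not divide all of its derivatives, so every irreducible factor of $L$ divides $P_c$.

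Proposition 1 therefore applies to $P_c$. The right side of (12) extends to an entire function, so the exponents $m_k\ell_c(x)/l$ are nonnegative integers. Subtract a fixed vector times $\ell_c(x)$ from $x_c$ and make a linear change within the block. Then, given the earlier blocks, $x_c$ consists of independent multinomial count vectors $x_v$, whose numbers of trials are positive multiples of $\ell_c(x)$. Taken over all $c$, these changes form an invertible triangular affine map of $x$.

The vector $\tau_c$ is an invertible affine function of the probability vectors $\pi_v$ of the block. As $\xi_c$ ranges over the complex points with $P_c\ne0$, the $\pi_v$ range over all complex vectors with nonzero entries summing to one. Since $L$ divides a power of $P_c$, the function $\mu_a$ does not vanish there. Its zero hyperplane is thus contained in the union of the hyperplanes $\pi_{vi}=0$, and must be one of them.

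So $\mu_a$ is a multiple of a single $\pi_{vi}$. By (10), $\ell_a(\eta)$ is a positive multiple of the mean of $x_{vi}$ on an open set of $\eta$. Hence $\ell_a(x)$ is that multiple of $x_{vi}$.

The number of trials of every experiment is therefore either constant or a positive multiple of one earlier count. That count takes the value one with positive probability, so the multiple is an integer. Thus $\nu$ belongs to a multinomial forest with statistic $x$, and $S$ is that forest. Q.E.D.

## VII. Discussion

The two asymptotic equivalences in [1] are symmetric under the exchange of $\theta$ with $\eta$ and of Bayes with MDL. Table I shows that their exact versions are not symmetric. Its first row is the case $h=0$ of the identity $N(\tilde\eta-\eta^*)=E[h]-h^*$.

**TABLE I. Exactness on Finite Alphabets**

| Prior for Bayes | Prior for MDL | Families on which they are equal |
|---|---|---|
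| $d\theta$ | $w_J\,d\theta$ | all |
| $w_J\,d\theta$ | $d\eta$ | multinomial forests |

For Bernoulli sources the Bayes predictor needs no projection at all. This stronger property can now be characterized as well.

*Corollary 1:* The Jeffreys predictive distribution equals $p(\cdot|\theta^*)$ for every sample if and only if $S$ is a forest with all multiplicities equal to one.

*Proof:* Equality of the distributions implies equality of their means, so $S$ must be a forest. If all $k_v=1$, then $p(x|\pi)$ is multi-affine in the $\pi_v$, and its posterior mean is $p(x|\hat\pi)$.

Otherwise, take the first $v$ with $k_v\ge2$. The mean of $x_{v1}(x_{v1}-1)$ is $k_v(k_v-1)\pi_{v1}^2$ times one probability from each ancestor of $v$. The posterior mean of $\pi_{v1}^2$ exceeds $\hat\pi_{v1}^2$, so the distributions differ. Q.E.D.

*Corollary 2:* Consider a hierarchical log-linear model for a complete contingency table, containing all main effects. It is exact under Jeffreys prior if and only if its maximal interaction sets are the root-to-leaf paths of a rooted forest on the variables. The same condition characterizes rationality of Firth's estimator.

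*Proof:* Such a model is the set of products of the conditional distributions of each variable given its ancestors. It is a multinomial forest, with one experiment for each variable and each configuration of its ancestors.

Conversely, let the model be a multinomial forest. Every cell gives a vertex of the convex hull of $\mathcal X$. If some $k_v\ge2$, give two trials of $v$ different outcomes, with complete subsequent histories $A$ and $B$. Then $(A,B)$ gives the midpoint of $(A,A)$ and $(B,B)$. So all $k_v=1$.

Such families are built from one-point families by products and by *joins*, in which a single trial selects one of several families. A face of a product or join is a product or join of faces. Fixing some variables gives a face, which carries the model induced on the remaining variables. By induction, it therefore suffices to show that a model with a connected interaction graph has a variable lying in every maximal interaction set.

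Suppose such a model is a product of two nontrivial factors. Fixing all variables outside an interaction set gives a face that is a simplex, on which only one factor can vary. Label each line of the table by the factor that varies on it. Lines through a cell in the directions of interacting variables have the same label. By connectedness all lines have the same label, a contradiction.

The model is thus a join. The indicator $f$ of one branch is nonconstant, and multiplication by $f$ preserves the affine functions of $x$. Let $f$ depend on variable $j$, and suppose that a maximal interaction set $F$ omits $j$. Multiplying $f$ by the indicator of a suitable configuration of $F$ gives a function with a nonzero mixed difference in $F\cup\{j\}$. No affine function of $x$ has such a difference. So $j$ lies in every maximal interaction set. Q.E.D.

For instance, the graphical model on a path is exact with three variables and is not exact with four.

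*Example 1 (A Triggered Coin):* Toss a coin with bias $\pi_1$. On heads, toss a second coin with bias $\pi_2$ exactly $k$ times. Then $I\propto\pi_1^2(1-\pi_1)\pi_2(1-\pi_2)$. With $s_1$ and $s_2$ the total numbers of heads, both estimators give
$$\hat\pi_1=\frac{s_1+1}{N+3/2},\qquad\hat\pi_2=\frac{s_2+1/2}{ks_1+1}.$$
Jeffreys prior is conjugate in the sense of [3] only for $k=1$.

*Example 2 (A Shared Coin):* Now toss the second coin once on tails and twice on heads. Independent beta priors split and are therefore exact. However, $I=\pi_1(1-\pi_1)(1+\pi_1)\pi_2(1-\pi_2)$. Applying (3) to the factor involving $\pi_1$, we find that under Jeffreys prior
$$\tilde\eta_1-\eta_1^*=-\frac{\pi_1^*(1-\pi_1^*)}{(1+\pi_1^*)^3N^2}+O(N^{-3}).$$

Two questions remain open. Our argument gives no explicit value of $K(n)$. One may take $K(1)=2$, because $c_2\equiv0$ then makes $h$ affine in $\eta$, but we do not know whether $K(n)=2$ suffices in general. We have also not classified the exact families on infinite alphabets.

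## Appendix
## Proof of Proposition 1

First let $n=1$. Let $Q$ be the product of the distinct irreducible factors of $P$, normalized to have extreme exponents $0$ and $\delta>0$. At each such factor, $\psi''=M/P^2$ has a pole of order exactly two. By hypothesis it has no other zeros or poles, so $\psi''$ is a monomial divided by $Q^2$.

Let $x_-<x_+$ be the extreme exponents of $P$, and let $\delta_\pm$ be their distances to the neighboring exponents. The decay of $\psi''$ at $\pm\infty$ gives $\delta_-+\delta_+=2\delta$. The nonzero exponential sums $Q(\psi'-x_-)$ and $Q(x_+-\psi')$ have exponents in $[\delta_-,\delta]$ and $[0,\delta-\delta_+]$, respectively. Hence $\delta_\pm=\delta$ and
$$(\psi'-x_-)/(x_+-\psi')=ce^{\delta\theta},\qquad c>0 .$$
Integration gives $P=Ce^{x_-\theta}(1+ce^{\delta\theta})^m$ with $m>0$. Since $P$ is entire, $m$ is an integer.

For $n\ge2$ we use induction, passing to a facet as in [12]. Choose coordinates $\theta=(\zeta,t)$, with $y=e^t$, such that
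$$P=P_0(\zeta)+yP_1(\zeta)+\sum_{j>1}y^jP_j(\zeta).$$
Here $P_0$ corresponds to a facet, $P_1\ne0$, and $j$ runs over a finite set of real numbers. By (1), the lowest term of $M$ in $y$ is $yP_1M_0$, where $M_0$ is associated with $P_0$. So $M_0$ and $P_1$ divide a power of $P_0$.

By induction we may assume $P_0=\prod Q_k^{m_k}$. Put $d_k=|\mathcal B_k|$. Then $I_0=\det\nabla^2\ln P_0$ is a monomial times $\prod Q_k^{-d_k-1}$.

Take $\Gamma$ to be a product of subgroups of the coordinate axes. Each $Q_k$ is squarefree, since one of its derivatives is a monomial. If $d_k\ge2$, it is irreducible by Eisenstein's criterion, applied at a factor of the sum with one variable omitted. Put $u_j=P_j/P_0$ and $u=u_1$. Thus $u$ is a monomial times integer powers of irreducible factors of $P_0$.

*Step 1: An inequality for orders.* Let $\operatorname{ord}$ be either of the following valuations:

- the order at an irreducible factor $f$ of $P_0$;
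- the minimum of $v\cdot x$ over the exponents $x$, where $v\in\mathbb R^{n-1}$ is injective on the group of exponents.

We claim that
$$\operatorname{ord}u_j\ge j\operatorname{ord}u\qquad(j>0).\tag{13}$$
Let $\sigma=\max_{j>0}(-\operatorname{ord}u_j)/j$, and let $q$ be the least index attaining the maximum. We must show that $q=1$. Define a valuation with values in the lexicographically ordered plane by
$$\operatorname{val}\sum_jy^jA_j=\min_j(\operatorname{ord}A_j+\sigma j,\ j),$$
and let $\operatorname{val}_2$ be its second component. For exponential sums, $\operatorname{val}_2$ minus the lowest exponent of $y$ is nonnegative and additive on products. It is zero for $P$, and hence for $M$. Thus $\operatorname{val}_2M=1$, and it suffices to prove $\operatorname{val}_2M\ge q$.

Suppose first that $\operatorname{ord}$ comes from $v$. There is no cancellation in (1), so $\operatorname{val}M$ is the least total value of an affine basis. The two smallest values of terms of $P$ are $(\operatorname{ord}P_0,0)$ and $(\operatorname{ord}P_0,q)$. By the greedy algorithm, some minimal basis contains both. Hence $\operatorname{val}_2M\ge q$.

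Suppose next that $f$ divides $Q_k=1+z_1+\dots+z_d$, where $z_i=c_ie^{\zeta_i}$. Use the following frame and weights:
$$X_1=\partial_1,\ \ \omega_1=1;\qquad X_i=z_1\partial_i-z_i\partial_1,\ \ \omega_i=\tfrac12\ \ (2\le i\le d);\qquad X_i=\partial_i,\ \ \omega_i=0\ \ (i>d).$$
Here $X_n=\partial_t$, and the determinant of the frame is a monomial.

A derivation of the ring lowers $\operatorname{ord}$ by at most one. For $i\ge2$ we have $X_iQ_k=0$, so $f$ divides $X_if$ and $X_i$ does not lower $\operatorname{ord}$. Also $\nabla^2A(X_i,X_l)=X_iX_lA-Y_{il}A$, where the derivation $Y_{il}$ is zero unless $i,l\le d$. Consequently,
$$\operatorname{val}X_iA\ge\operatorname{val}A-(\omega_i,0),\qquad \operatorname{val}\nabla^2A(X_i,X_l)\ge\operatorname{val}A-(\omega_i+\omega_l,0).$$

Write $P=P_0(1+\varepsilon)$, so that $\operatorname{val}\varepsilon=(0,q)$. In our frame, the entries of $\nabla^2\ln P_0$ have values at least $(-\omega_i-\omega_l,0)$, and its last row and column vanish. The entries of $\nabla^2\ln(1+\varepsilon)$ have values at least $(-\omega_i-\omega_l,q)$, with equality for the $(n,n)$ entry.

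Expand the determinant of the sum of these matrices. Terms with no entry from the second matrix vanish. Those with exactly one add up to a monomial times $I_0$ times its $(n,n)$ entry, which has value $(-d-1,q)$. All other terms have value at least $(-d-1,2q)$, because $2\sum\omega_i=d+1$. Hence $\operatorname{val}_2M=\operatorname{val}_2I=q$. This proves (13).

*Step 2: Reduction to one variable.* By (13) for the factors $f$, the positive function $u_j/u^j$ has the form $Ce^{b\cdot\zeta}\prod|f|^{e_f}$, where the product is over irreducible sums and all $e_f\ge0$. By (13) for $v$,
$$v\cdot b+\sum e_f\operatorname{ord}_vf\ge0 .$$
Add this to the same inequality for $-v$. Since $\operatorname{ord}_vf+\operatorname{ord}_{-v}f<0$, all $e_f$ vanish. Then $b=0$, because the admissible $v$ are dense.

Therefore $P=P_0\,B(t+\ln u)$, where $B(z)=1+e^z+\cdots$ is a positive exponential sum in one variable. With $G=\ln B$, we have
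$$I=G''\det(\nabla^2\ln P_0+G'\nabla^2\ln u)=I_0\,G''\prod_{i=1}^{n-1}(1+\mu_iG'),\tag{14}$$
where the $\mu_i(\zeta)$ are the eigenvalues of $\nabla^2\ln u$ relative to $\nabla^2\ln P_0$.

Fix a real $\zeta$. Then $M$ is a constant times $B^2G''\prod(B+\mu_iB')$, so $B^2G''$ and each $B+\mu_iB'$ divide a power of $B$. The case $n=1$ gives $B=(1+e^z/m)^m$. Where $B\ne0$, the function $G'$ takes every complex value except $0$ and $m$. Hence each $\mu_i$ is $0$ or $-1/m$.

*Step 3: Conclusion.* The function $\ln u$ is a sum of functions of the separate blocks $\mathcal B_k$. Up to an affine function, the $k$th summand is $-s_k\ln Q_k$. For $d_k\ge2$ this follows from irreducibility. For $d_k=1$ it follows because the corresponding eigenvalue is continuous and takes at most two values. Each $s_k$ is an integer, since $u$ is meromorphic, and equals $0$ or $m_k/m$.

Put $\mathcal K=\{k:s_k>0\}$, $T=\prod_{k\in\mathcal K}Q_k^{s_k}$, and $d_{\mathcal K}=\sum_{k\in\mathcal K}d_k$. Absorbing the linear part of $\ln u$ into $t$, we obtain
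$$P=(T+cy)^m\prod_{k\notin\mathcal K}Q_k^{m_k},\qquad c>0 .$$
By (14), $I$ is a monomial times
$$T^{1+d_{\mathcal K}}(T+cy)^{-2-d_{\mathcal K}}\prod_kQ_k^{-d_k-1}.$$
For $k\in\mathcal K$, the factors of $Q_k$ do not divide $P$, so their order in $I$ is zero. This means that $s_k(1+d_{\mathcal K})=d_k+1$. Hence either $\mathcal K$ is empty, or $\mathcal K=\{k\}$ and $s_k=1$. In both cases $P$ has the required form. Q.E.D.

## References

[1] J. Takeuchi, "Characterization of the Bayes estimator and the MDL estimator for exponential families," *IEEE Trans. Inform. Theory*, vol. 43, pp. 1165–1174, 1997.

[2] M. Okudo and K. Yano, "Matching prior pairs connecting maximum a posteriori estimation and posterior expectation," arXiv:2312.09586.

[3] P. Diaconis and D. Ylvisaker, "Conjugate priors for exponential families," *Ann. Statist.*, vol. 7, pp. 269–281, 1979.

[4] G. Consonni and P. Veronese, "Conditionally reducible natural exponential families and enriched conjugate priors," *Scand. J. Statist.*, vol. 28, pp. 377–406, 2001.

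[5] P. Grünwald, P. Kontkanen, P. Myllymäki, T. Silander, and H. Tirri, "Minimum encoding approaches for predictive modeling," in *Proc. 14th Conf. Uncertainty in Artificial Intelligence*, 1998; arXiv:1301.7378.

[6] P. Kontkanen, P. Myllymäki, T. Silander, H. Tirri, and P. Grünwald, "On predictive distributions and Bayesian networks," *Statist. Comput.*, vol. 10, pp. 39–54, 2000.

[7] D. Firth, "Bias reduction of maximum likelihood estimates," *Biometrika*, vol. 80, pp. 27–38, 1993.

[8] J. Huh, "Varieties with maximum likelihood degree one," *J. Algebraic Statist.*, vol. 5, pp. 1–17, 2014.

[9] I. Davies, E. Duarte, I. Portakal, and M.-Ş. Sorea, "Families of polytopes with rational linear precision in higher dimensions," arXiv:2109.08151.

[10] S. I. Agafonov and E. V. Ferapontov, "Systems of conservation laws in the context of the projective theory of congruences," *Izv. Math.*, vol. 60, pp. 1097–1122, 1996.

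[11] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

[12] A. J. Di Scala and M. Sombra, "Kähler–Einstein toric submanifolds of the projective space," arXiv:2512.03617.

[13] Huang, "Generalized Einstein Laurent polynomials, toric Kähler–Einstein rigidity, and finite exponential families," arXiv:2609.18067.

[14] C. Berkesch, J. Forsgård, and M. Passare, "Euler–Mellin integrals and A-hypergeometric functions," *Michigan Math. J.*, vol. 63, pp. 101–123, 2014.

[15] E. R. Kolchin, *Differential Algebra and Algebraic Groups*. New York: Academic Press, 1973, ch. III.
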